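\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Z}{\mathbb Z}

\begin{document}

\title{The Cost of Removing Colors\\in Lasso-precise Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An $n$-lasso-precise underapproximation of an $\omega$-language is a subset that retains every word $uv^\omega$ of the language with $|uv|\le n$. Dimitrova, Finkbeiner and Torfah showed that a deterministic parity automaton with $k$ states and colors $1,\dots,2d$ can be approximated in this sense with any smaller number of colors, using $O(dnk^2)$ states. Their lower bound, for safety automata, is $n$.

We show that the room for improvement depends on the target acceptance condition. For safety and co-B\"uchi automata, deterministic or not, the worst-case size is $(1+o(1))\,dnk^2$ when $d=o(k)$ and $k^2=o(n)$, already over five letters. For deterministic B\"uchi automata the quadratic dependence on $k$ can be avoided. Over every fixed alphabet and for $n\ge\sqrt k$, there is an approximation with $O(nk^{7/4}\log^7k)$ states, whatever the number of colors. It uses its periodic input as a clock. In this case our lower bound, $\Omega(nk)$ over four letters for $n\ge k$, leaves a gap.
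\end{abstract}

\section{Introduction}

Algorithms for verification and synthesis benefit from simple acceptance conditions, but the colors of a deterministic parity automaton cannot in general be removed without changing its language. Dimitrova, Finkbeiner and Torfah~\cite{DFT} proposed to change the language in a controlled way. The new automaton must accept only words of the original language, and it must accept all those that can be written as a lasso of length at most $n$.

Under this requirement colors can be removed at polynomial cost. A deterministic automaton with $k$ states closes a loop within $nk$ steps on a lasso of length $n$, so it suffices to simulate the automaton next to a counter with $nk$ values. In this way a B\"uchi automaton becomes a safety automaton with at most $nk^2$ states~\cite[Theorem~3]{DFT}. A deterministic automaton with colors $0,\dots,m-1$ becomes one with colors $0,\dots,m'-1$ and $(nk+1)k(m-m'+2)$ states~\cite[Theorem~6]{DFT}. The accompanying lower bound is $n$, for safety approximations of one fixed language~\cite[Theorem~4]{DFT}. This leaves open whether the factor $k^2$ and the factor for the removed colors are needed.

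We show that both are needed if $m'\le2$, and that over a fixed alphabet neither is needed if $m'\ge3$ and $n\ge\sqrt k$. Consider deterministic parity automata with $k$ states and colors $1,\dots,2d$.
\begin{itemize}
\item \emph{Safety and co-B\"uchi approximations.} A deterministic safety automaton with $dnk^2+k$ states always suffices. For $d=o(k)$ and $n>2k^2$, there are automata over five letters for which even a nondeterministic co-B\"uchi approximation needs $(1-o(1))\,d(n-2k^2)k^2$ states. The case $d=1$ shows that the B\"uchi-to-safety construction of~\cite{DFT} is asymptotically optimal, including its leading constant.
\item \emph{Deterministic B\"uchi approximations.} Over any alphabet, $O(nk^2)$ states suffice, independently of $d$. Over a fixed alphabet and for $n\ge\sqrt k$, this improves to $O(nk^{7/4}\log^7k)$. Over four letters and for $n\ge k$, at least $\Omega(nk)$ states may be needed.
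\end{itemize}
The second item applies in particular to the target class with three colors, which is a main motivation in~\cite{DFT}.

The lower bound for safety automata comes from the many orders in which a lasso can visit the rejecting states. The approximation has to accommodate all these orders without closing a rejecting cycle. It therefore contains a sequence that has every permutation as a subsequence, and we find one such sequence for each odd color. The main obstacle is that an approximation need not know the current state of the original automaton.

A B\"uchi automaton has an additional option: it can wait in a rejecting loop until some event in the input recurs. We use this to build a finite automaton with $O(nk^{3/4}\log^7k)$ states that halts on every input of period at most $n$, but only after $k$ full periods. It replaces the counter with $nk$ values.

\medskip
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:safety} treats safety and co-B\"uchi approximations, and Section~\ref{sec:buchi} treats deterministic B\"uchi approximations. Section~\ref{sec:discussion} describes what remains open.

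\paragraph{\bf Related Work.}
Lasso-precise approximation of automata is due to~\cite{DFT}, and a version for implementations appears in~\cite{DFTcav}. We know of no later improvement of the bounds quoted above. Our Theorem~\ref{thm:upper} and Lemma~\ref{lem:clock} rearrange the counter constructions of~\cite{DFT}.

Safety automata that underapproximate a parity condition are also used to solve parity games~\cite{BJW}. Czerwi\'nski et al.~\cite{CDFJLP} prove a quasi-polynomial lower bound for such separating automata by decomposing them into nested components, one level per color. We use this kind of decomposition too. Their automata must accept all paths of certain small graphs, and their bound does not carry over to lassos, where the cost is polynomial. Our hard automata can realize arbitrary permutations of states, in the spirit of Yan's full automata~\cite{Yan}. The leading constant comes from a theorem of Kleitman and Kwiatkowski~\cite{KK}; see~\cite{EV} for a survey.

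Peretz~\cite{Peretz} studies finite automata that read a periodic stream of bounded period and must output the period or a large divisor of it. Our clock receives the same kind of input, but its task is to halt late. Its use of record values of hash functions follows ideas from probabilistic counting~\cite{FM} and cycle detection~\cite{Nivasch}.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Automata.}
A \emph{parity automaton} $\A=(Q,Q_0,\delta,\mu)$ over a finite alphabet $\Sigma$ has initial states $Q_0\subseteq Q$, transitions $\delta:Q\times\Sigma\to2^Q$ and colors $\mu:Q\to\mathbb N$. An infinite run is accepting if the highest color that it visits infinitely often is even. We write $L(\A)$ for the language and $|\A|$ for the number of states. The automaton is \emph{deterministic} if it has one initial state and at most one successor for each state and letter. Letters then act as partial functions on $Q$. \emph{Safety}, \emph{co-B\"uchi} and \emph{B\"uchi} automata have colors in $\{0\}$, $\{0,1\}$ and $\{1,2\}$, respectively. A \emph{component} of a directed graph is a strongly connected component, possibly a single vertex without a loop. We write $\log$ for the binary logarithm.

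\paragraph*{Lassos and Approximations.}
A \emph{lasso of length $n$} is a word $uv^\omega$ with $v$ nonempty and $|uv|=n$. Following~\cite{DFT}, we write $L(\B)\subseteq_nL(\A)$ if $L(\B)\subseteq L(\A)$ and $\B$ accepts every lasso of length at most $n$ in $L(\A)$.

\begin{lemma}\label{lem:period}
Let $q_0q_1\dots$ be the run of a deterministic automaton with $k$ states on $uv^\omega$. There are $t_0\ge0$ and $t_1\ge1$ with $t_0+t_1\le|u|+k|v|$ such that $q_{t+t_1}=q_t$ for all $t\ge t_0$.
\end{lemma}
\begin{proof}
Two of the states $q_{|u|+j|v|}$ with $0\le j\le k$ coincide. \qed
\end{proof}

\paragraph*{Supersequences.}
Let $f(r)$ be the least length of a word that contains every permutation of $r$ given letters as a (not necessarily contiguous) subsequence. Kleitman and Kwiatkowski~\cite{KK} proved that for every $\varepsilon>0$ there is a constant $c_\varepsilon$ with $f(r)\ge r^2-c_\varepsilon r^{7/4+\varepsilon}$ for all $r$. We only use $f(r)\ge(1-o(1))r^2$.

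\section{Approximation by Safety and Co-B\"uchi Automata}\label{sec:safety}

\subsection{The Size of the Approximations}

We first give a version of the counter construction that spends $nk^2$ states on each odd color.

\begin{theorem}[Approximating parity automata by safety automata]\label{thm:upper}
Let $\A$ be a deterministic parity automaton with $k$ states and colors in $\{0,\dots,2d\}$. For every $n\ge1$ there is a deterministic safety automaton $\B$ with at most $dnk^2+k$ states and $L(\B)\subseteq_nL(\A)$.
\end{theorem}
\paragraph*{Idea \& Construction.}
The automaton tries the even colors in decreasing order and abandons a color that has been absent for $nk$ steps. Its states are the triples $(q,i,c)$ with $0\le i\le d$, $\mu(q)\le2i$ and $0\le c<nk$, where $c=0$ if $i=0$. It starts in $(q_0,d,0)$. If $\A$ moves from $q$ to $q'$, then $\B$ moves from $(q,i,c)$ to
\[
\begin{cases}
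(q',i,0)&\text{if }\mu(q)=2i,\\
(q',i,c+1)&\text{if }\mu(q)<2i\text{ and }c<nk-1,\\
(q',i-1,0)&\text{otherwise,}
\end{cases}
\]
provided that this triple is a state.

On an infinite run, $i$ stabilizes. From then on no color exceeds $2i$, and $2i$ recurs. Hence $L(\B)\subseteq L(\A)$. Now take an accepted lasso of length at most $n$ whose highest recurring color is $2i^*$. By Lemma~\ref{lem:period}, this color occurs among any $nk$ consecutive states of the run, so $i$ never falls below $i^*$. Moreover, $i$ equals $d$ before time $nk$, and from time $nk$ on no color exceeds $2i^*$. Thus the run of $\B$ is infinite. \qed
\medskip

The next theorem shows that this is asymptotically optimal, even if we allow nondeterminism and a co-B\"uchi condition.

\begin{theorem}[Lower bound for safety and co-B\"uchi automata]\label{thm:lower}
For every $\varepsilon>0$ there is an $\eta>0$ such that the following holds for all integers $k,d$ with $1\le d\le\eta k$.
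\begin{enumerate}
\item There is a deterministic parity automaton $\A$ over five letters, with $k$ states and colors $1,\dots,2d$, such that for every $n>2k^2$, every nondeterministic co-B\"uchi automaton $\B$ with $L(\B)\subseteq_nL(\A)$ satisfies
\[|\B|\ge(1-\varepsilon)\,d\,(n-2k^2)\,k^2.\]
\item There is a deterministic B\"uchi automaton $\A$ with $k$ states, over an alphabet depending on $k$, such that for every $n\ge3$, every such $\B$ satisfies $|\B|\ge(1-\varepsilon)(n-1)k^2$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Consider deterministic parity automata with $k$ states and colors in $\{1,\dots,2d\}$, over at least five letters. For safety and for co-B\"uchi automata, deterministic or not, the worst-case size of a smallest $n$-lasso-precise underapproximation is $(1+o(1))\,dnk^2$ if $d=o(k)$ and $k^2=o(n)$. It is $\Theta(dnk^2)$ for all sufficiently large $k$, all $1\le d\le k/2$ and all $n\ge4k^2$.
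\end{corollary}
\begin{proof}
Combine the two theorems. For the last claim take $\varepsilon=1/2$ and apply Theorem~\ref{thm:lower} with $\min(d,\lfloor\eta k\rfloor)$ in place of $d$. \qed
\end{proof}

The rest of this section proves Theorem~\ref{thm:lower}.

\subsection{Automata That Are Hard to Approximate}

\begin{definition}[Cyclic automaton]
A deterministic parity automaton with $k$ states is \emph{$(d,\ell)$-cyclic} if it has a set $Z$ of $k-2d+1$ states of color $1$, including the initial state, with the following properties.
\begin{enumerate}
\item Every letter acts as a partial injection.
\item Some letter $\iota$ fixes every state of $Z$ and is undefined elsewhere.
\item For every sequence $\gamma=(\gamma_j)_{j\in\Z_R}$ of distinct states in $Z$ and every $i\in\{1,\dots,d\}$, there is a nonempty word $w_{\gamma,i}$ of length at most $\ell$ that leads from each $\gamma_j$ to $\gamma_{j+1}$ and cannot be read from any other state of $Z$. The highest color on the path from $\gamma_j$ is $2i$ if $j=0$, and $2i-1$ otherwise.
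\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:exist}
For $k>2d$ there is a $(d,2k^2)$-cyclic automaton with $k$ states, five letters and colors $1,\dots,2d$. There is also a $(1,2)$-cyclic B\"uchi automaton with $k$ states.
\end{lemma}
\begin{proof}
Let $z=k-2d+1$ and $Z=\Z_z$. Add states $c_2,\dots,c_{2d}$, where $c_j$ has color $j$, and let $c_1$ be the state $0\in Z$. Besides $\iota$ there are four letters. The letter $\rho$ adds one in $Z$, and $\tau$ acts on $Z$ as the transposition of $0$ and $1$. The letter $\alpha$ sends $c_j$ to $c_{j+1}$, and $\beta$ sends $c_{j+1}$ to $c_j$, for $1\le j<2d$. Both $\alpha$ and $\beta$ fix $Z\setminus\{0\}$ pointwise. All other transitions are undefined.

Place a token on every state of $Z$. The word $w_{\gamma,i}$ begins with $z$ rounds, each ending in $\rho$, so that every token is at $0$ at the start of exactly one round. If that token started outside $\gamma$, the round is $\beta\rho$, which removes it. Otherwise the round is $\alpha^{c-1}\beta^{c-1}\rho$, where $c\in\{2i-1,2i\}$ is the color required for the token. Afterwards the remaining tokens are back in their places.

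The rest of the word realizes a permutation of $Z$ that extends $\gamma_j\mapsto\gamma_{j+1}$. A word $\tau^{e_1}\rho\cdots\tau^{e_z}\rho$ with $e_j\in\{0,1\}$ can perform any one pass of bubble sort, so $z$ such words suffice. The total length is at most $z(4d-1)+2z^2=z(2k+1)<2k^2$.

For the second automaton, add to $Z$ one state $c_2$ of color $2$, and use two new letters for each $\gamma$. The first sends $\gamma_0$ to $c_2$ and fixes the other $\gamma_j$. The second sends $c_2$ to $\gamma_1$, and $\gamma_j$ to $\gamma_{j+1}$ for $j\ne0$. \qed
\end{proof}

Theorem~\ref{thm:lower} follows from Lemma~\ref{lem:exist} and the next statement.

\begin{proposition}\label{prop:main}
For every $\varepsilon>0$ there is an $\eta>0$ with the following property. If $\A$ is $(d,\ell)$-cyclic with $k$ states, $1\le d\le\eta k$ and $n>\ell$, then every nondeterministic co-B\"uchi automaton $\B$ with $L(\B)\subseteq_nL(\A)$ has at least $(1-\varepsilon)\,d\,(n-\ell+1)\,k^2$ states.
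\end{proposition}

\subsection{The Structure of an Approximating Automaton}

Fix $\A$ and $\B$ as in the proposition and put $m=n-\ell+1\ge2$. We may assume that every state of $\B$ lies on an accepting run, and that $|\B|\le dmk^2$.

The \emph{label} $\Lambda(s)$ of a state $s$ of $\B$ is the set of states that $\A$ reaches on words that can lead $\B$ to $s$. Every such word extends to a word of $L(\B)\subseteq L(\A)$, so $\A$ can read it. Hence labels are nonempty. For the same reason, if $\B$ has a transition from $s$ to $s'$ on $a$, then $a$ is defined on all of $\Lambda(s)$ and maps it injectively into $\Lambda(s')$.

Let $H_c$ be the subgraph of the transition graph of $\B$ induced by the states of color $0$ whose labels contain only states of color at most $c$. Thus $H_1\subseteq H_2\subseteq\cdots$.

\begin{lemma}\label{lem:odd}
If $c$ is odd and $\Lambda(s)$ contains a state of color $c$, then $s$ lies on no cycle of $H_c$.
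\end{lemma}
\begin{proof}
Let $q\in\Lambda(s)$ have color $c$, and let $u$ lead $\A$ to $q$ and $\B$ to $s$. If a cycle of $H_c$ at $s$ reads $y$, then $\B$ accepts $uy^\omega$. The word $y$ permutes $\Lambda(s)$, so $\A$ returns to $q$ infinitely often. After $u$ it sees no color above $c$. Hence $\A$ rejects $uy^\omega$, a contradiction. \qed
\end{proof}

Fix $i\in\{1,\dots,d\}$. Order the states of $H_{2i-1}$ linearly, so that each component is an interval and edges between different components go upward. For sets of states, $X<X'$ means that all of $X$ precedes all of $X'$. A \emph{bundle} is a set of $m$ states of $H_{2i-1}$ with a common label.

Given a set $V$ of states, consider for each label the states of $V\cap H_{2i-1}$ with that label, in increasing order, and \emph{mark} every $m$-th one. Let $\sigma(V)$ be the sequence of the labels of all marked states, in the order of the states. Then $|\sigma(V)|\le|V|/m$. The interval spanned by a bundle in $V$ contains a marked state with the bundle's label. Consequently,
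\begin{equation}\label{eq:thin}
\text{the labels of bundles }X_1<\dots<X_g\text{ in }V\text{ form a subsequence of }\sigma(V).
\end{equation}
For $D\subseteq\Z_R$ we write $\gamma(D)=\{\gamma_j\mid j\in D\}$.

\begin{lemma}\label{lem:run}
Let $\gamma=(\gamma_j)_{j\in\Z_R}$ be a sequence of distinct states of $Z$ that includes the initial state. There are a nonempty set $D\subseteq\Z_R$, a component $K$ of $H_{2i}$ and bundles $X_0,X_1,\ldots\subseteq K$ such that for all $j$:
\begin{enumerate}
\item $X_j$ has label $\gamma(D+j)$;
\item if $0\notin D+j$, then every state of $X_j$ lies in a strictly lower component of $H_{2i-1}$ than every state of $X_{j+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v=\iota^{m-1}w_{\gamma,i}$. Then $|v|\le n$ and $\A$ accepts $v^\omega$, so $\B$ has an accepting run on it. Discard finitely many copies of $v$, so that all remaining states of the run recur. They all have color $0$. Label sizes never decrease, so they are now constant, and each letter maps the current label onto the next one.

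The label at the start of a copy of $v$ lies in $Z$, because $\iota$ is read. It lies in the range of $\gamma$, because $w_{\gamma,i}$ is read next. Thus the label at the start of copy $j$ is $\gamma(D+j)$ for a fixed $D$. All labels on the remaining run consist of states on the paths of $w_{\gamma,i}$. The run therefore stays in $H_{2i}$, and hence in one component $K$.

Let $X_j$ consist of the states visited while reading $\iota^{m-1}$ in copy $j$, including both ends. These $m$ states are distinct by Lemma~\ref{lem:odd} with $c=1$. If $0\notin D+j$, then the run from any state of $X_j$ to any state of $X_{j+1}$ stays in $H_{2i-1}$, and one of its labels contains a state of color $2i-1$. By Lemma~\ref{lem:odd}, there is no path back in $H_{2i-1}$. \qed
\end{proof}

\subsection{Forcing Singleton Labels}

If $|D|>1$, then a state of $\B$ stands for several states of $\A$ at once. We exclude this by inserting a small proportion of random states into $\gamma$. The same step forces $K$ to be large.

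Fix an integer $h\ge\max(14,14/\varepsilon)$. We take $\eta$ sufficiently small in terms of $h$; this also makes $k\ge1/\eta$ as large as we need. Let $R$ be the largest multiple of $h^2$ with $R\le(1-3/h)k$, and put
\[
I=\{j\in\Z_R\mid h\text{ divides }j,\text{ or }(j\bmod h^2)<h\},\qquad t=|I|,\qquad r=R-t.
\]
The set $I$ is invariant under adding $h^2$, and $R/h\le t\le2R/h$. For small $\eta$ we have $t\ge k/(2h)$, $r\ge(1-6/h)k$ and $r+2t\le(1-1/h)k\le|Z|$. Choose disjoint sets $M,Y\subseteq Z$ with $|M|=r$ and $|Y|=2t$, such that $M$ contains the initial state. Call a component \emph{large} if it has at least $mt^2/6$ states.

\begin{lemma}\label{lem:pad}
For every ordering of $M$ there is a sequence $\gamma$ that lists $M$ in this order at the positions $\{1,\dots,R-1\}\setminus I$, and for which Lemma~\ref{lem:run} holds with $D=\{0\}$ and a large $K$.
\end{lemma}
\begin{proof}
Fill the positions in $I$ by a uniformly random injection into $Y$. Whatever has been drawn at the other positions, more than $t$ values remain. For distinct $j_1,\dots,j_a\in I$ and any sets $\Lambda_1,\dots,\Lambda_a$ we therefore have
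\begin{equation}\label{eq:spread}
\Pr[\gamma_{j_1}\in\Lambda_1,\dots,\gamma_{j_a}\in\Lambda_a]\le\prod_{e=1}^a\frac{|\Lambda_e\cap Y|}{t}.
\end{equation}
Let $\sigma=\sigma(H_{2i-1})$. It does not depend on $\gamma$, and $|\sigma|\le dk^2\le k^3$. Put $g=\lfloor R/(9h^3)\rfloor$. We bound the probabilities of four events.

\smallskip\noindent\emph{(a) Some label $\Lambda$ in $\sigma$ with $|\Lambda\cap Y|>4\log k$ lies in the range of $\gamma$.}
A random half of $Y$ contains $a$ given elements with probability at most $2^{-a}$. So this event has probability at most $k^3k^{-4}$.

\smallskip\noindent\emph{(b) There is a four-element set $T\subseteq I$ such that, for every $e$, the set $\gamma(T+eh^2)$ lies in a label $\Lambda$ in $\sigma$ with $|\Lambda\cap Y|\le4\log k$.}
For each $T$, fix five pairwise disjoint translates $T+eh^2$. They exist once $R/h^2>64$. By~\eqref{eq:spread}, the probability is at most
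\[
k^4\bigl(k^3(4\log k/t)^4\bigr)^5\le(8h\log k)^{20}/k.
\]

\noindent\emph{(c) There are distinct $x,y\in I$ and a subsequence $\Lambda_0,\dots,\Lambda_{3g-1}$ of $\sigma$ such that, for each $e$, the label $\Lambda_e$ has at most $3h$ elements and contains $\gamma_{x+eh^2}$ and $\gamma_{y+eh^2}$.}
For fixed $x,y$, each of these $3g$ pairs of positions meets at most two others. So we can fix $g$ pairwise disjoint ones. By~\eqref{eq:spread}, the probability is at most
\[
k^2\binom{|\sigma|}{g}\Bigl(\frac{3h}{t}\Bigr)^{2g}\le k^2\Bigl(\frac{27h^2dk^2}{gt^2}\Bigr)^g\le k^22^{-g}.
\]
The last inequality holds for small $\eta$, since $g$ and $t$ are linear in $k$ and $d\le\eta k$.

\smallskip\noindent\emph{(d) For some component $K'$ of $H_{2i}$ that is not large, the singletons $\{\gamma_j\}$ with $j\in I$, in the order $j=1,\dots,R$, form a subsequence of $\sigma(K')$.}
At most $|\B|/m\le k^3$ components have a nonempty sequence, and $|\sigma(K')|<t^2/6$. By~\eqref{eq:spread}, the probability is at most $k^3\binom{\lfloor t^2/6\rfloor}{t}t^{-t}\le k^32^{-t}$.

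\smallskip
For large $k$ we can thus fix a $\gamma$ for which none of the events occurs. Take $D$, $K$ and $X_j$ from Lemma~\ref{lem:run}. Every $\gamma(D+j)$ is a label in $\sigma$, by~\eqref{eq:thin}. Since (a) and (b) fail, $|(D+j)\cap I|\le3$ for all $j$. Summing over $j\in\Z_R$ gives $|D|\,t\le3R$, so $|D|\le3h$.

Suppose that $D$ has two distinct elements $a,a'$. Only $|D|$ residues $j$ satisfy $0\in D+j$. Hence the bundles $X_j$ increase along some interval of at least $R/(3h)\ge3gh^2$ indices. Among its first $h^2$ indices, those with $((a+j)\bmod h^2)<h$ represent all residues modulo $h$. So for one of them $h$ divides $a'+j$. Then $x=a+j$ and $y=a'+j$ both lie in $I$, and by~\eqref{eq:thin} the bundles $X_{j+eh^2}$ with $0\le e<3g$ witness~(c). This is a contradiction.

Therefore $|D|=1$. By dropping some initial bundles we may assume $D=\{0\}$. Now $X_1<\dots<X_R$ are bundles in $K$ with labels $\{\gamma_1\},\dots,\{\gamma_R\}$. Since (d) fails, \eqref{eq:thin} shows that $K$ is large. \qed
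\end{proof}

\subsection{Counting the States}

\begin{proof}[of Proposition~\ref{prop:main}]
Let $V_i$ be the set of states of $H_{2i-1}$ whose component in $H_{2i-1}$ is not large, but whose component in $H_{2i}$ is large. The component of a state in $H_c$ only grows with $c$. Hence $V_1,\dots,V_d$ are pairwise disjoint.

Fix $i$. The number of large components of $H_{2i-1}$ is at most $6|\B|/(mt^2)\le24h^2d$. Go through $H_{2i-1}$ in increasing order and write down a word. At each state that is marked in the definition of $\sigma(V_i)$, write its label. At each large component, write all $r$ singletons $\{q\}$ with $q\in M$. The word has length at most $|V_i|/m+24h^2dk$.

Take any ordering of $M$, and let $\gamma$ and $X_1,\dots,X_R$ be given by Lemma~\ref{lem:pad}. As $K$ is large, each $X_j$ is contained in $V_i$ or meets a large component of $H_{2i-1}$. In both cases, if $\gamma_j\in M$, we have written $\{\gamma_j\}$ at some component in the range from the lowest to the highest component met by $X_j$. By Lemma~\ref{lem:run}(2), these ranges are disjoint and increase with $j$. The word thus contains every ordering of $M$ as a subsequence, and its length is at least $f(r)$.

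For small $\eta$ we have $f(r)\ge(1-1/h)r^2\ge(1-13/h)k^2$ and $24h^2dk\le k^2/h$. It follows that $|V_i|\ge(1-14/h)mk^2\ge(1-\varepsilon)mk^2$. Summing over $i$ completes the proof. \qed
\end{proof}

\section{Approximation by Deterministic B\"uchi Automata}\label{sec:buchi}

We now show that a B\"uchi condition permits smaller approximations.

\begin{theorem}[Approximating parity automata by B\"uchi automata]\label{thm:buchi}
Let $\A$ be a deterministic parity automaton over $\Sigma$ with $k\ge2$ states and any number of colors. For every $n\ge1$ there is a deterministic B\"uchi automaton $\B$ with $L(\B)\subseteq_nL(\A)$ and $O(nk^2)$ states. For $n\ge\sqrt k$ there is one with at most $C_\Sigma\,nk^{7/4}\log^7k$ states, where $C_\Sigma$ depends only on $|\Sigma|$.
\end{theorem}

\subsection{From Clocks to B\"uchi Automata}

By a \emph{periodic word} we mean a word of the form $v^\omega$.

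\begin{definition}[Clock]
An \emph{$(n,k)$-clock} is a deterministic finite automaton with a halting state that behaves as follows. On every periodic word with least period $p\le n$ it reaches the halting state, and it reads at least $kp$ letters before doing so.
\end{definition}

\begin{lemma}\label{lem:clock}
If there is an $(n,k)$-clock over $\Sigma$ with $N$ states, then for every deterministic parity automaton $\A$ over $\Sigma$ with $k$ states there is a deterministic B\"uchi automaton $\B$ with $L(\B)\subseteq_nL(\A)$ and at most $k(n+N)+k^2$ states.
\end{lemma}
\paragraph*{Idea \& Construction.}
The automaton $\B$ simulates $\A$ throughout. Alongside, it first counts $n$ letters and then runs the clock. Once the clock has halted, it stores the highest color that $\A$ has visited since that moment. There are at most $k$ such colors. A state is accepting if the stored color is even and equals the current color of $\A$.

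On an accepting run, the stored color stabilizes and is the highest recurring color of $\A$. Hence $L(\B)\subseteq L(\A)$. On a lasso of length at most $n$, the clock reads a periodic word with least period $p\le n$. It halts at time $n+kp$ or later, when by Lemma~\ref{lem:period} the run of $\A$ is periodic. Every color seen from then on recurs, so $\B$ accepts if $\A$ does. \qed
\medskip

A plain counter is a clock with $nk+1$ states, which gives the first bound of Theorem~\ref{thm:buchi}. The second follows from the next theorem, since $k^2\le nk^{3/2}$ for $n\ge\sqrt k$.

\subsection{A Small Clock}

\begin{theorem}[Small clocks]\label{thm:clock}
For every fixed alphabet $\Sigma$, all $k\ge2$ and all $n\ge\sqrt k$, there is an $(n,k)$-clock over $\Sigma$ with $O(nk^{3/4}\log^7k)$ states.
\end{theorem}

\paragraph*{Idea \& Construction.}
An event that has occurred in a periodic word will occur again, so it is safe to wait for it. If the event is rare, the wait takes many more steps than states. The clock first searches for the end of a long stretch with a short period, which is always a rare event. If it finds none, then nearby long factors of the input differ, and it produces rare events by hashing them. We choose the ingredients at random and show that one choice works for all inputs.

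We may assume that $k$ is large in terms of $|\Sigma|$, since otherwise a counter suffices. Put
\[
\lambda=\lceil k^{1/4}\rceil,\qquad b=2\lambda^3,\qquad J=\lceil5\log\lambda\rceil,\qquad W=Jb.
\]
Then $k\le\lambda^4$ and $n\ge\lambda^2/2$. Let $P$ be the set of primes in $(W,2W]$. By the prime number theorem, $|P|\ge W/(8\log\lambda)$.

Let the input be $x=x_1x_2\dots$, with least period $p\le n$, and extend it periodically to the left. The clock is \emph{at position $i$} when it has just read $x_i$. The \emph{window} at $i$ is $x_{i-W+1}\dots x_i$. A \emph{test} is a property of windows. Each test below can be evaluated in one scan of the window, using the offset in the window and a constant amount of further memory.

A \emph{hop} with test $T$ and stride $s\in P$, started at position $i$, samples the positions $i+s,i+2s,\dots$ and stops at the first one that passes $T$. It is a loop with $O(W)$ states. If $i$ passes $T$, then the hop stops, because $i+ps$ passes $T$ as well.

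\begin{lemma}\label{lem:hop}
Let $1\le S\le W$, and let $X$ be a set of positions with at most $\kappa$ elements in $(i,i+2SW]$. For uniformly random $s\in P$, the probability that one of $i+s,\dots,i+Ss$ lies in $X$ is at most $8\kappa\log\lambda/W$.
\end{lemma}
\begin{proof}
An integer has at most one representation $es$ with $1\le e\le W$ and $s\in P$. So each element of $X$ accounts for at most one stride. \qed
\end{proof}

We will also use the following consequence of the Azuma--Hoeffding inequality. If each of $H$ successive trials succeeds with probability at least $1/2$, whatever happened before, then
\begin{equation}\label{eq:azuma}
\Pr[\text{fewer than }H/4\text{ trials succeed}]\le\exp(-H/8).
\end{equation}

\paragraph*{The Search.}
The clock begins by skipping $k\lambda=O(n\lambda^3)$ letters. If $p\le\lambda$, it has now read enough, and we only need it to halt.

For $1\le\pi\le\lambda$, say that position $i$ passes the test $T_\pi$ if
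\[
x_{i-\lambda^2\pi}=\dots=x_{i-2\pi}=x_{i-\pi}\ne x_i.
\]
For each $\pi\le\lambda$ and each residue modulo $\pi$ in turn, the clock inspects the next $n+2\lambda^2$ letters at positions with that residue. It cuts them into consecutive groups of $\lambda^2$ letters. Once one of these groups has been constant, it ends the whole search at the next inspected letter, if any, that differs from the previous one. That position passes $T_\pi$. The search lasts $O(n\lambda^3)$ steps and needs only a step counter and constant memory. It therefore has $O(n\lambda^3)$ states.

Call $x$ \emph{rich} if none of its factors of length $b$ has a period of at most $\lambda$.

\begin{lemma}\label{lem:search}
If $p>\lambda$ and the search finds no position, then $x$ is rich.
\end{lemma}
\begin{proof}
Suppose that a factor of length $b$ has period $\pi\le\lambda$. Since $x$ does not have period $\pi$, extending the factor to the right leads to a first position $i$ with $x_i\ne x_{i-\pi}$. In the residue class of $i$ modulo $\pi$ we then see $2\lambda^2$ equal letters followed by a different one. The letters in this class form a sequence with period $p\le n$, so this pattern occurs among any $n+2\lambda^2$ consecutive ones. Its constant part contains a whole group. Hence the search finds a position. \qed
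\end{proof}

\paragraph*{If the Search Succeeds.}
At a position passing $T_\pi$, the clock enters a chain of $H=\lceil40n/\lambda\rceil$ hops with test $T_\pi$, and then halts. Every hop starts at a position that passes its test, so every hop stops. The $\lambda$ chains together have $O(\lambda HW)=O(n\lambda^3\log\lambda)$ states.

\begin{lemma}\label{lem:sparse}
For each $\pi\le\lambda$, the strides can be chosen so that the chain reads at least $kn$ letters on every periodic word with $p\le n$, from every position passing $T_\pi$.
\end{lemma}
\begin{proof}
If $i$ passes $T_\pi$, then $i-e\pi$ does not for $1\le e<\lambda^2$. Thus any $\lambda^2\pi$ consecutive positions include at most $\pi$ that pass. So at most $p/\lambda^2$ positions pass in each period, and at most $3SW/\lambda^2$ pass in an interval of length $2SW$, for any $S\ge1$.

Choose the strides independently and uniformly from $P$. Apply Lemma~\ref{lem:hop} with $S=\lfloor\lambda^2/(48\log\lambda)\rfloor$. Each hop, given the earlier ones, reads at least $SW\ge\lambda^5/10$ letters with probability at least $1/2$. By~\eqref{eq:azuma}, on a fixed input the chain reads at least $H\lambda^5/40\ge kn$ letters, except with probability at most $\exp(-5n/\lambda)$.

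The duration of the chain depends on the input only through the set of passing positions, measured from the start of the chain. This set is described by $p$ and at most $n/\lambda^2$ residues. As $n\ge\lambda^2/2$, the number of possibilities is at most
\[
n\sum_{a\le n/\lambda^2}\binom na\le n\,(3\lambda^2)^{n/\lambda^2}=\exp\bigl(O(n\log\lambda/\lambda^2)\bigr).
\]
For large $\lambda$, a union bound completes the proof. \qed
\end{proof}

\paragraph*{If the Search Fails.}
Now the clock runs a chain of $H'=\lceil4n\log^4\lambda\rceil$ \emph{climbs}, and then halts. The climbs are drawn independently, as follows.

Cut each window into $J$ \emph{blocks} of length $b$. For $1\le r\le J$ define
\[
\phi_r(y_1\dots y_b)=\sum_{e=1}^b\xi_r(e,y_e)\bmod2,
\]
where all $\xi_r(e,a)$ are independent uniform bits. The values of $\phi_r$ on distinct words are uniform and pairwise independent. A position passes the test $U_r$ if, for every $r'\le r$, the function $\phi_{r'}$ has value $1$ on block $r'$ of its window. Every position passes $U_0$. Since the blocks are disjoint, these tests need only constant memory besides the offset.

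A climb has stages $r=0,\dots,J-1$. Stage $r$ makes up to $g=4J$ hops with test $U_r$, each with its own independent uniform stride. The hops also evaluate $U_{r+1}$. As soon as a hop stops at a position passing $U_{r+1}$, the stage is \emph{completed} and the next one begins. The climb ends when the last stage is completed, or when a stage uses all its hops without being completed.

Again every hop starts at a position that passes its test. So a climb ends on every periodic word, for every outcome of the random choices. It has $O(JgW)=O(\lambda^3\log^3\lambda)$ states.

\begin{lemma}\label{lem:climb}
On a fixed rich periodic word and from a fixed position, a random climb reads at least $\lambda^4/\log^4\lambda$ letters with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $S=\lfloor\lambda/\log^5\lambda\rfloor$, and call a hop \emph{short} if it stops within $S$ samples. A hop that is not short reads at least $SW\ge\lambda^4/\log^4\lambda$ letters. We bound the probability that all hops are short.

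Suppose first that all hops are short and the last stage is completed. Then one of the first $2JgSW=O(\lambda^4)$ positions after the start passes $U_J$. Each does so with probability $2^{-J}\le\lambda^{-5}$. This case has probability $O(1/\lambda)$.

Next consider the event that stage $r$ makes $g$ short hops and is not completed. Condition on $\phi_1,\dots,\phi_r$ and on the strides of the earlier stages. This determines whether and where stage $r$ begins. Imagine that it carries out all $g$ hops regardless of $U_{r+1}$. Their endpoints depend on the strides of this stage, but not on $\phi_{r+1}$. Let $y^{(1)},\dots,y^{(g)}$ be the contents of block $r+1$ at these endpoints.

In a rich word, two occurrences of the same factor of length $b$ are more than $\lambda$ positions apart. So, given the hops before hop $e$, at most $3gSW/\lambda$ of the next $2SW$ positions have one of $y^{(1)},\dots,y^{(e-1)}$ as block $r+1$. By Lemma~\ref{lem:hop}, the probability that all $g$ hops are short and two of the $y^{(e)}$ coincide is at most
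\[
24g^2S\log\lambda/\lambda=O(1/\log^2\lambda).
\]
If the $y^{(e)}$ are distinct, their values under $\phi_{r+1}$ are pairwise independent. By Chebyshev's inequality they are all $0$ with probability at most $1/g$.

Summing over the $J$ stages, all hops are short with probability at most $J/g+O(1/\log\lambda)=1/4+o(1)$. \qed
\end{proof}

By Lemma~\ref{lem:climb} and~\eqref{eq:azuma}, on a fixed rich word the chain of climbs reads at least $n\lambda^4\ge kn$ letters, except with probability at most $\exp(-n\log^4\lambda/2)$. The input that remains at the start of the chain is one of at most $n|\Sigma|^n$ periodic words. For $\lambda$ large in terms of $|\Sigma|$, one choice of the climbs therefore works for all rich words among them. Fix this choice, and fix the strides of Lemma~\ref{lem:sparse}.

The resulting automaton is deterministic, has $O(n\lambda^3\log^7\lambda)$ states, and halts on every periodic word. If $p\le\lambda$, it reads $kp$ letters before the search. If $\lambda<p\le n$, then either the search succeeds or, by Lemma~\ref{lem:search}, the input is rich. In both cases it reads at least $kn$ letters after the search. This proves Theorem~\ref{thm:clock}, and with it Theorem~\ref{thm:buchi}. \qed

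\subsection{A Lower Bound}

One factor $k$ remains necessary for B\"uchi approximations.

\begin{theorem}[Lower bound for B\"uchi automata]\label{thm:buchilower}
For every $z\ge1$ there is a deterministic co-B\"uchi automaton $\A$ over four letters with $k=2z$ states such that, for every $n\ge z+2$, every deterministic B\"uchi automaton $\B$ with $L(\B)\subseteq_nL(\A)$ has at least $z(n-z-1)$ states.
\end{theorem}
\begin{proof}
The states of $\A$ are the pairs $(j,c)\in\Z_z\times\{0,1\}$, with color $c$. The initial state is $(0,0)$. The letters $0$ and $1$ set $c$ to their value. The letter $\rho$ increments $j$. The letter $\tau$ is defined only for $j=0$ and changes nothing.

Put $n'=n-z-2$. For $0\le j<z$, let $S_j$ be the set of states that $\B$ reaches on words $\rho^ju$ with $u\in\{0,1\}^*$ and $|u|\le n'$. For such $u$, both $\rho^ju\,0^\omega$ and $\rho^ju\,\rho^{z-j}\tau0^\omega$ are lassos of length at most $n$ in $L(\A)$. So $\B$ can read $\rho^ju$, and it accepts $0^\omega$ and $\rho^{z-j}\tau0^\omega$ from every state of $S_j$. It cannot accept the latter word from a state of $S_{j'}$ with $j'\ne j$. Hence the sets $S_j$ are pairwise disjoint.

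Suppose that $|S_j|\le n'$. Then the sets of states reached with $|u|\le0,1,\dots,n'$ cannot all be different, so $S_j$ is closed under the letters $0$ and $1$. After $\rho^j$, read zeros until $\B$ visits an accepting state, then read a $1$, and repeat forever. This word is accepted by $\B$ and rejected by $\A$. Therefore $|S_j|\ge n'+1$ for every $j$. \qed
\end{proof}

\section{Discussion}\label{sec:discussion}

For safety and co-B\"uchi targets, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the bound $O(dnk^2)$ of~\cite{DFT} cannot be improved in the worst case, and they determine the leading constant when $d=o(k)$ and $k^2=o(n)$. For deterministic B\"uchi targets, Theorem~\ref{thm:buchi} removes the dependence on the number of colors. Over a fixed alphabet and for $n\ge\sqrt k$, it also saves a power of $k$.

We have not determined the exact cost in the B\"uchi case. Over a fixed alphabet of at least four letters and for $n\ge k$, it lies between $\Omega(nk)$ and $O(nk^{7/4}\log^7k)$. Over unrestricted alphabets we do not know whether $O(nk^2)$ can be improved. Our clock is obtained by a probabilistic argument, and its analysis gives an advantage over a counter only for very large $k$. By Lemma~\ref{lem:clock}, a smaller or explicit clock would directly give a smaller or explicit approximation.

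\end{document}
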